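# A SHORT PROOF OF THE LEARNING RATE FOR KERNEL REGULARIZED REGRESSION WITH A STRONGLY CONVEX CONJUGATE LOSS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sheng, Liu and Wang proved a capacity dependent learning rate for kernel regularized regression with a differentiable convex loss whose conjugate is strongly convex. We give a short proof from first principles. Its probabilistic part is one lemma, proved by induction on the sample size and applied twice. No covering number is used and no concentration inequality is quoted. The resulting bound implies the original one, including its explicit constant and its variance form, and it needs no capacity assumption.

*2020 Mathematics Subject Classification.* Primary: 68Q32; Secondary: 60E15, 90C25.

*Key words and phrases.* Kernel regularized regression, learning rate, conjugate loss, robustness, reproducing kernel Hilbert space.

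## 1. Introduction.

Kernel regularized regression is a convex optimization problem with random data. Convexity controls how its solution moves with the underlying measure, and probability controls how far the empirical measure is from the true one. This paper shows that very little of either is needed to obtain the learning rate of Sheng, Liu and Wang [10].

Fix a compact set $X\subset\mathbb R^q$, a closed set $Y\subset[-M,M]$ and a Borel probability measure $\rho$ on $Z=X\times Y$. Points of $Z$ are written $z=(x,y)$. The sample $\mathbf z=(z_i)_{i=1}^m$ consists of independent draws from $\rho$, and $\rho_{\mathbf z}$ is its empirical measure. Let $K$ be a Mercer kernel on $X$, with reproducing kernel Hilbert space $(\mathcal H_K,\|\cdot\|)$, and put $k=\sup_x\sqrt{K(x,x)}>0$. Thus
$$f(x)=\langle f,K_x\rangle,\qquad \|K_x\|\le k,\qquad \|f\|_\infty\le k\|f\|.$$

Let the loss $V:\mathbb R\to[0,\infty)$ be even, convex and differentiable. For a probability measure $\mu$ on $Z$ and $\lambda>0$, put
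$$\mathcal E_\mu(f)=\int_ZV(y-f(x))\,d\mu,\qquad f_{\mu,\lambda}=\arg\min_{f\in\mathcal H_K}\big[\mathcal E_\mu(f)+\lambda\|f\|^2\big].\tag{1.1}$$
The objective is continuous and strongly convex, so it has exactly one minimizer. The estimator is $f_{\mathbf z,\lambda}=f_{\rho_{\mathbf z},\lambda}$, and the target $f_\rho$ minimizes $\mathcal E_\rho$ over all measurable functions. As in [10], errors are measured by
$$\Delta(f,g)=\int_Z\big|V'(y-f(x))-V'(y-g(x))\big|^2\,d\rho.\tag{1.2}$$

The main result of [10] is its Proposition 4.1, a high-probability bound for $\Delta(f_{\mathbf z,\lambda},f_\rho)$. Theorems 4.1–4.4 of that paper follow by substituting four particular losses. The proof bounds the sample error by a product of two random factors. One is estimated with covering numbers, a uniform Hoeffding inequality and a bound for the root of an auxiliary equation. The other is estimated with a Bernstein inequality in Hilbert space.

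Capacity independent bounds are known in closely related settings. For an $L$-Lipschitz loss, Sridharan, Srebro and Shalev-Shwartz [12] obtain a sample error of order $L^2/(\lambda m)$ from local Rademacher complexities. Stability gives this order up to a logarithm (Klochkov and Zhivotovskiy [5]), and also without it (Nguyen-Cung and Nguyen [8]). Here, however, $L$ may grow like $\lambda^{-1/2}$, and recovering [10] requires replacing one factor $L$ by a smaller quantity. The bounds of Srebro, Sridharan and Tewari [11] for smooth losses use chaining and carry powers of $\log m$.

The closest earlier argument is that of Liu, Lugosi, Neu and Tao [7], who first confine the estimator to a small ball and then use a uniform bound on that ball. We follow this plan. In [7] it draws on four results: Pinelis's inequality, the bounded differences inequality, symmetrization and the contraction principle (see also [1]). Our simplification is that one short induction, Lemma 6.2, does the work of all four and serves for both stages. It also gives the dependence on the variance that [10] requires.

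Section 2 fixes the notation. Sections 3 and 4 state the robustness estimates and the learning rates. Section 5 discusses them and the origin of the ideas. The proofs are in Section 6, and the Appendix verifies one standard convexity inequality.

## 2. Notations and concepts.

The derivative $V'$ is continuous, odd and nondecreasing. We assume throughout that the conjugate $V^*(p)=\sup_a(ap-V(a))$ is strongly convex with modulus $1/c$. This assumption enters only through the inequality
$$V(a)-V(b)-V'(b)(a-b)\ge\frac1{2c}|V'(a)-V'(b)|^2,\qquad a,b\in\mathbb R\tag{2.1}$$
(see [3] or the Appendix). Adding (2.1) to its version with $a$ and $b$ exchanged gives
$$(V'(a)-V'(b))(a-b)\ge\frac1c|V'(a)-V'(b)|^2.\tag{2.2}$$
In particular, $V'$ is $c$-Lipschitz. The four losses of [10], each vanishing at $0$, are as follows.

| Loss | $V'(a)$ for $a\ge0$ | $V^*(p)$ for $p\ge0$ | $c$ |
|---|---|---|---|
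| $V_0(a)=a^2/2$ | $a$ | $p^2/2$ | $1$ |
| $V_1$ | $\log\frac{a+\sqrt{a^2+4}}2$ | $2\cosh p-2$ | $1/2$ |
| $V_2$ | $\log(1+a)$ | $e^p-p-1$ | $1$ |
| $V_3$ | $a/\sqrt{1+a^2}$ | $1-\sqrt{1-p^2}$, and $+\infty$ for $p>1$ | $1$ |

Truncation at $\pm M$ does not increase the risk, so we take $|f_\rho|\le M$. This is automatic almost everywhere when $V^*$ is differentiable, as in [10], because $0$ is then the only minimum point of $V$.

The $K$-functional is
$$D=D_\rho(\lambda)=\min_{g\in\mathcal H_K}\big[\mathcal E_\rho(g)-\mathcal E_\rho(f_\rho)+\lambda\|g\|^2\big].\tag{2.3}$$
The minimum is attained at $f_{\rho,\lambda}$. The minimality of $f_\rho$ and comparison with the zero function give
$$\lambda\|f_{\rho,\lambda}\|^2\le D\le V(M),\qquad\lambda\|f_{\mathbf z,\lambda}\|^2\le V(M).\tag{2.4}$$
Finally, write $u_\mu(z)=V'(y-f_{\mu,\lambda}(x))$ and
$$B=B_\rho=V'\big(M+k\sqrt{D/\lambda}\big),\qquad L=V'\big(M+k\sqrt{V(M)/\lambda}\big).$$
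By (2.4), $|u_\rho|\le B\le L$. Let $\sigma\ge0$ be any number with $\int_Zu_\rho^2\,d\rho\le\sigma^2$.

## 3. The robustness.

Let $\gamma$ be a second probability measure on $Z$. For $\mu\in\{\rho,\gamma\}$ put
$$G_\mu=\sup_{\|h\|\le1}\int_Zu_\mu(z)h(x)\,d(\rho-\gamma).$$

**Proposition 3.1.** *We have*
$$\|f_{\gamma,\lambda}-f_{\rho,\lambda}\|\le\frac{G_\rho}{2\lambda}\tag{3.1}$$
*and*
$$\Delta(f_{\gamma,\lambda},f_{\rho,\lambda})\le\frac c{2\lambda}G_\rho G_\gamma.\tag{3.2}$$

Inequality (3.1) is classical [13, Theorem 5.9], and it is the only part of this section needed for the learning rates. Inequality (3.2) is [10, Proposition 3.1] with $c/2$ in place of $2c$.

The Hutchinson distance $D_H(\rho,\gamma)$ is the supremum of $\int_Z\xi\,d(\rho-\gamma)$ over all $\xi$ that are $1$-Lipschitz with respect to $|y-y'|+\|K_x-K_{x'}\|$.

**Theorem 3.1.** *With $\Gamma_\mu=\max\{k,\ k\sqrt{D_\mu(\lambda)/\lambda},\ B_\mu/c\}$,*
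$$\Delta(f_{\gamma,\lambda},f_{\rho,\lambda})\le\frac{2c^3\,\Gamma_\rho\Gamma_\gamma}{\lambda}\,D_H^2(\rho,\gamma).$$

## 4. Learning rates.

In this section $0<\delta<1$ and $t=\log(4/\delta)$, so that $t>1$. The general bound holds for every Mercer kernel, every $m\ge1$ and every $\lambda>0$.

**Theorem 4.1.** *Let $W=\min\{B,\ \sigma+B\sqrt{t/m}\}$. With confidence $1-\delta$,*
$$\mathcal E_\rho(f_{\mathbf z,\lambda})-\mathcal E_\rho(f_\rho)+\lambda\|f_{\mathbf z,\lambda}\|^2\le D+\frac{8k^2LW\,t}{\lambda m},\tag{4.1}$$
*and consequently*
$$\Delta(f_{\mathbf z,\lambda},f_\rho)\le2cD+\frac{16ck^2LW\,t}{\lambda m}.\tag{4.2}$$

The result of [10] assumes that the balls $\mathcal B_r$ of $\mathcal H_K$ have covering numbers satisfying
$$\log\mathcal N(\mathcal B_r,\eta)\le c_s(r/\eta)^s\tag{4.3}$$
for some $s,c_s>0$. It also uses a standing normalization of $D$ (see Section 5), namely
$$M\le k\sqrt{D/\lambda}.\tag{4.4}$$
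To state it, put
$$\theta=\frac s{2+s},\qquad\bar B=V'\big(2k\sqrt{D/\lambda}\big),\qquad\bar L=V'\big(2k\sqrt{V(M)/\lambda}\big),\qquad N=kc\,c_s^{1/s}\sqrt{\frac{V(M)m}\lambda}.$$

**Theorem 4.2** (Sheng, Liu and Wang [10, Proposition 4.1]). *Assume (4.3), (4.4) and $\bar L\le N$. With confidence $1-\delta$,*
$$\Delta(f_{\mathbf z,\lambda},f_\rho)\le\frac{32kc\,(16k^2c_s)^{\frac1{2+s}}\big(4k^2c\sqrt{V(M)}\big)^\theta}{\sqrt{\log2}\ \lambda^{1+\theta/2}\,m^{1-\theta/2}}\,\bar B\,\bar L^{1-\theta}\,t^{3/2}+8cD,\tag{4.5}$$
*and, for a constant $C=C(s,k,M,c_s,c,V)$,*
$$\Delta(f_{\mathbf z,\lambda},f_\rho)\le C\left[\Big(\sigma+\frac{\bar B}{\sqrt m}\Big)\frac{\bar L^{1-\theta}\,t^{3/2}}{\lambda^{1+\theta/2}\,m^{1-\theta/2}}+D\right].\tag{4.6}$$

For the four concrete losses, Theorem 4.1 gives the following.

**Theorem 4.3.** *Let $0<\lambda<1$. There is $C=C(k,M)$ such that, with confidence $1-\delta$,*
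$$\Delta(f_{\mathbf z,\lambda},f_\rho)\le2D+\frac{Ct}{\lambda m}\times\begin{cases}\sqrt{t/\lambda}\,\big(1+\sqrt{D/(\lambda m)}\big),&V=V_0,\\[2pt]\log(e/\lambda)\,\log(e+D/\lambda),&V=V_1\text{ or }V_2,\\[2pt]1,&V=V_3.\end{cases}$$

These are the bounds of Theorems 4.1–4.4 in [10] at the limiting exponent $s=0$, now valid for every kernel. For $V_0$ the left side is $\|f_{\mathbf z,\lambda}-f_\rho\|_{L^2(\rho_X)}^2$. For the other losses, [10] puts absolute values on the residuals in (1.2). This can only decrease the integral, since $V'(|a|)=|V'(a)|$.

Suppose that $D\le c_\beta\lambda^\beta$ with $0<\beta\le1$, and fix $\delta$. For $V_0$, the choice $\lambda=m^{-2/(3+2\beta)}$ gives the rate $m^{-2\beta/(3+2\beta)}$. For $V_3$, the choice $\lambda=m^{-1/(1+\beta)}$ gives $m^{-\beta/(1+\beta)}$. The latter rate also holds for $V_1$ and $V_2$, with an extra factor $\log m$ if $\beta=1$ and $\log^2m$ otherwise.

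## 5. Further discussions.

- **On the origin of the ideas.** The three steps in the induction of Lemma 6.2 are one-variable forms of known devices: symmetrization, the contraction principle of Ledoux and Talagrand [6, Theorem 4.12], and Pinelis's use of the hyperbolic cosine [9]. Applying the first two to Laplace transforms is also established practice; see, for example, [4]. What is offered here is their combination in a single induction, with a proof of the contraction step that avoids the case analysis of [6]. Lemma 6.1 is the comparison inequality of [10], reproved below.

- **On the rates.** No optimality is claimed. The case $V_3$ of Theorem 4.3 also follows from [12], and least squares has a sharper theory of its own (see [2, 13]).

- **On the statement of Theorem 4.2.** In the copy of [10] available to us, some exponents in its formula (4.4) are garbled and the right side of its formula (4.6) is missing. We have taken both from the derivation in [10, (6.39)–(6.46)].

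- **On the normalization.** In that copy the normalization reads $D/\lambda^2\ge M^2$. The proof there uses our (4.4), when it bounds $|y-f_{\rho,\lambda}(x)|$ by $2k\sqrt{D/\lambda}$, and the literal reading would make (4.5) false.

  To see this, let $X$ be one point, $K\equiv\lambda$, $V=V_0$ and $M=m=1$, and let $y=\pm1$ have mean $\sqrt{3\lambda}$. Then $D=\lambda$, condition (4.3) holds with $s=1$ and $c_s=2$, and $\bar L=N=\sqrt2$. Since $f_{\mathbf z,\lambda}=y_1/3$, the left side of (4.5) tends to $1/9$ as $\lambda\to0$, while the right side is $O(\sqrt\lambda)$. Theorems 4.1 and 4.3 need no normalization.

- **On the robustness.** If both measures satisfy (4.4), Theorem 3.1 gives the Hutchinson bound [10, (3.3)] up to a factor depending on $k,c,M$. We do not reprove the companion bound [10, (3.4)], which involves only the maximum mean discrepancy between the marginals on $X$, because it fails as stated.

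  Indeed, take a universal kernel, $V=V_3$, and point masses $\rho,\gamma$ at $(x_0,M)$ and $(x_0,-M)$. The marginals coincide, but (6.5) below gives $f_{\rho,\lambda}(x_0)>0>f_{\gamma,\lambda}(x_0)$, so $\Delta(f_{\gamma,\lambda},f_{\rho,\lambda})>0$. The learning rates do not depend on that bound.

## 6. Proofs.

Differentiation under the integral is justified below because the functions involved are bounded and $V'$ is continuous. Suprema are measurable because $\mathcal H_K$ is separable and the expressions are continuous in $h$.

### 6.1. Lemmas.

**Lemma 6.1.** *For every $f\in\mathcal H_K$, $\ \Delta(f,f_\rho)\le2c\,\big(\mathcal E_\rho(f)-\mathcal E_\rho(f_\rho)\big)$.*

*Proof.* The function $\tau\mapsto\mathcal E_\rho(f_\rho+\tau(f-f_\rho))$ is minimal at $0$, so
$$\int_ZV'(y-f_\rho(x))\,(f(x)-f_\rho(x))\,d\rho=0.$$
Now integrate (2.1) with $a=y-f(x)$ and $b=y-f_\rho(x)$. ∎

**Lemma 6.2.** *Let $\phi:Z\times\mathbb R\to\mathbb R$ and $\ell:Z\to[0,A]$ be continuous, with*
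$$\phi(z,0)=0,\qquad|\phi(z,a)-\phi(z,b)|\le\ell(z)|a-b|.$$
*Given $t>0$ and $r\ge0$, put $\varepsilon=\sqrt{t/m}$ and $w=\min\{A,\ \|\ell\|_{L^2(\rho)}+A\varepsilon\}$. With probability at least $1-2e^{-t}$,*
$$\sup_{\|h\|\le r}\int_Z\phi(z,h(x))\,d(\rho-\rho_{\mathbf z})\le4krw\varepsilon.$$

*Proof.* The claim is trivial if $rA=0$. Otherwise, replacing $\phi(z,a)$ by a positive multiple of $\phi(z,ra)$ and rescaling $\ell$ and $A$ accordingly, we may assume that $r=1$ and $2kw=\varepsilon$. Then
$$\int_Z\cosh(2k\ell)\,d\rho=\int_Z\cosh(\varepsilon\ell/w)\,d\rho\le e^{\varepsilon^2}.\tag{6.1}$$
Indeed, if $w=A$, the integrand is at most $\cosh\varepsilon$. If not, then $\varepsilon\ell\le w$ and $\|\ell\|_{L^2(\rho)}\le w$, and we use $\cosh a\le1+a^2$ on $[0,1]$.

From now on $h$ ranges over the unit ball. Put
$$\psi_z(h)=\phi(z,h(x)),\qquad\bar\psi=\int_Z\psi_z\,d\rho,\qquad S_n=\sum_{i=1}^n(\bar\psi-\psi_{z_i}).$$
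We show by induction on $n$ that
$$\mathbb E\sup_he^{S_n(h)+\langle v,h\rangle}\le2e^{n\varepsilon^2}\cosh\|v\|\qquad\text{for all }v\in\mathcal H_K.\tag{6.2}$$
Taking $n=m$ and $v=0$, Markov's inequality then gives $\mathbb P\{\sup_hS_m(h)>2t\}\le2e^{-t}$. This is the lemma, because $2t/m=4kw\varepsilon$.

For $n=0$, (6.2) says that $e^{\|v\|}\le2\cosh\|v\|$. To pass from $n$ to $n+1$, fix $z_1,\dots,z_n$ and write
$$F(h)=S_n(h)+\langle v,h\rangle,\qquad J(\psi)=\sup_he^{F(h)+\psi(h)}.$$

*(a) Remove the mean.* By convexity, $e^{\bar\psi-\psi_z}\le\frac12(e^{2\bar\psi}+e^{-2\psi_z})$ and $e^{2\bar\psi}\le\int_Ze^{2\psi_z}d\rho$. Multiplying by $e^F$, taking suprema and integrating, we get
$$\int_ZJ(\bar\psi-\psi_z)\,d\rho\le\frac12\int_Z\big[J(2\psi_z)+J(-2\psi_z)\big]\,d\rho.\tag{6.3}$$

*(b) Replace $\psi_z$ by a linear function.* Fix $z=(x,y)$ and let $p_z=2\ell(z)K_x$. Choose real numbers $a,b$ such that, for both signs,
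$$\sup_h\big[F(h)\pm2\ell(z)h(x)\big]=a\pm2\ell(z)b.$$
These are two linear equations for $a$ and $b$; if $\ell(z)=0$, take $b=0$. Together they give $F(h)\le a-2\ell(z)|h(x)-b|$. The Lipschitz condition then yields $F(h)\pm2\psi_z(h)\le a\pm2\phi(z,b)$. Since $|\phi(z,b)|\le\ell(z)|b|$,
$$J(2\psi_z)+J(-2\psi_z)\le2e^a\cosh(2\ell(z)b)=J(\langle p_z,\cdot\rangle)+J(-\langle p_z,\cdot\rangle).\tag{6.4}$$

*(c) Use the induction hypothesis.* Insert (6.4) into (6.3), average over $z_1,\dots,z_n$, and apply (6.2) to the vectors $v\pm p_z$. This gives
$$\mathbb E\sup_he^{S_{n+1}(h)+\langle v,h\rangle}\le e^{n\varepsilon^2}\int_Z\big[\cosh\|v+p_z\|+\cosh\|v-p_z\|\big]\,d\rho.$$
The two numbers $\|v\pm p_z\|^2$ lie between the two numbers $(\|v\|\pm\|p_z\|)^2$ and have the same sum. The function $\cosh\sqrt\tau=\sum_j\tau^j/(2j)!$ is convex for $\tau\ge0$. Hence the integrand is at most
$$\cosh(\|v\|+\|p_z\|)+\cosh(\|v\|-\|p_z\|)=2\cosh\|v\|\cosh\|p_z\|.$$
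As $\|p_z\|\le2k\ell(z)$, inequality (6.1) completes the induction. ∎

### 6.2. Proof of the results.

*Proof of Proposition 3.1.* Differentiating the objective in (1.1) at its minimizer gives
$$2\lambda\langle f_{\mu,\lambda},h\rangle=\int_Zu_\mu h\,d\mu,\qquad h\in\mathcal H_K.\tag{6.5}$$
Take $h=f_{\gamma,\lambda}-f_{\rho,\lambda}$ and subtract the identity for $\rho$ from the one for $\gamma$:
$$2\lambda\|h\|^2+\int_Z(u_\rho-u_\gamma)h\,d\gamma=\int_Zu_\rho h\,d(\gamma-\rho)\le G_\rho\|h\|.$$
By (2.2), $(u_\rho-u_\gamma)h\ge c^{-1}|u_\rho-u_\gamma|^2\ge0$, and (3.1) follows. The same computation with $\rho$ and $\gamma$ exchanged gives $\Delta(f_{\gamma,\lambda},f_{\rho,\lambda})\le cG_\gamma\|h\|$. Together with (3.1), this proves (3.2). ∎

*Proof of Theorem 3.1.* For $\|h\|\le1$,
$$|u_\mu(z)h(x)-u_\mu(z')h(x')|\le ck|y-y'|+\big(ck\|f_{\mu,\lambda}\|+B_\mu\big)\|K_x-K_{x'}\|.$$
By (2.4), both coefficients are at most $2c\Gamma_\mu$. Thus $G_\mu\le2c\Gamma_\mu D_H(\rho,\gamma)$, and we apply (3.2). ∎

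*Proof of Theorem 4.1.* Write $f=f_{\mathbf z,\lambda}$, $g=f_{\rho,\lambda}$ and $\varepsilon=\sqrt{t/m}$. Note that $2e^{-t}=\delta/2$.

First apply Lemma 6.2 on the unit ball, with $\phi(z,a)=u_\rho(z)a$, $\ell=|u_\rho|$ and $A=B$. For $\gamma=\rho_{\mathbf z}$ it gives $G_\rho\le4kW\varepsilon$ with confidence $1-\delta/2$. On this event, (3.1) yields
$$\|f-g\|\le r:=\frac{2kW\varepsilon}\lambda.$$
The radius $r$ does not depend on the sample.

Next let $T=M+k\sqrt{V(M)/\lambda}$. The function $V_T(a)=V(\min\{|a|,T\})$ is $L$-Lipschitz. By (2.4), it agrees with $V$ at all residuals $y-f(x)$ and $y-g(x)$. Apply Lemma 6.2 on the ball of radius $r$, with
$$\phi(z,a)=V_T(y-g(x)-a)-V_T(y-g(x)),\qquad\ell\equiv A=L.$$
Both events hold with confidence $1-\delta$. We may then take $h=f-g$ to get
$$\big[\mathcal E_\rho(f)-\mathcal E_\rho(g)\big]-\big[\mathcal E_{\rho_{\mathbf z}}(f)-\mathcal E_{\rho_{\mathbf z}}(g)\big]\le4krL\varepsilon=\frac{8k^2LW\,t}{\lambda m}.$$
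By the definition of $f$, the second bracket is at most $\lambda\|g\|^2-\lambda\|f\|^2$. Since $\mathcal E_\rho(g)+\lambda\|g\|^2=\mathcal E_\rho(f_\rho)+D$, this proves (4.1). Lemma 6.1 gives (4.2). ∎

*Proof of Theorem 4.2.* By (4.4) and (2.4), $B\le\bar B$ and $L\le\bar L$. The hypothesis $\bar L\le N$ then gives $L\le\bar L^{1-\theta}N^\theta$. Therefore (4.2) implies
$$\Delta(f_{\mathbf z,\lambda},f_\rho)\le16ck^2\,\frac{\bar L^{1-\theta}N^\theta}{\lambda m}\,Wt+2cD.\tag{6.6}$$
Because $\frac1{2+s}=\frac{1-\theta}2=\frac\theta s$, the right side of (4.5) equals
$$\frac{128ck^2}{\sqrt{\log2}}\,\frac{\bar L^{1-\theta}N^\theta}{\lambda m}\,\bar B\,t^{3/2}+8cD.$$
This is at least the right side of (6.6), since $W\le\bar B$ and $t>1$. For (4.6), insert $Wt\le(\sigma+\bar B/\sqrt m)\,t^{3/2}$ and the definition of $N$ into (6.6). Assumption (4.3) has not been used. ∎

*Proof of Theorem 4.3.* In each case $c\le1$, and we substitute into (4.2).

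For $V_0$ we have $\int_Zu_\rho^2\,d\rho=2\mathcal E_\rho(f_{\rho,\lambda})\le2\mathcal E_\rho(0)\le M^2$, so we may take $\sigma=M$. Also $B=M+k\sqrt{D/\lambda}$ and $L\le C\lambda^{-1/2}$. We use $W\le\sigma+B\sqrt{t/m}$.

For $V_1$ and $V_2$ we have $V'(a)\le\log(1+a)$ when $a\ge0$. Hence $W\le B\le C\log(e+D/\lambda)$ and $L\le C\log(e/\lambda)$.

For $V_3$ we have $W\le L\le1$. ∎

## 7. Appendix: the convexity inequality.

We verify (2.1). Let $p=V'(b)$ and $p'=V'(a)$, so that $V^*(p)=bp-V(b)$ and $V^*(p')=ap'-V(a)$. For $0<\tau<1$ put $p_\tau=\tau p+(1-\tau)p'$. The definition of $V^*$ and its strong convexity give
$$ap_\tau-V(a)\le V^*(p_\tau)\le\tau V^*(p)+(1-\tau)V^*(p')-\frac{\tau(1-\tau)}{2c}|p-p'|^2.$$
After substitution and division by $\tau$, this becomes
$$V(a)-V(b)-p(a-b)\ge\frac{1-\tau}{2c}|p-p'|^2.$$
Letting $\tau\to0$ proves (2.1).
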